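# On the Optimal Learnability of Offline Model-Based Optimization: A Coverage Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline model-based optimization (MBO) relies on a learned surrogate to place near-optimal designs above the rest. Lyu et al. (2026) bound the probability of a misranking by the training loss, a complexity term, and a discrepancy that does not shrink with more data. We determine the minimax rate of this error. Suppose that the data cover the near-optimal and suboptimal target distributions with density ratios $a$ and $b$, apart from a mass $U$, and that the level sets of the surrogate class have VC dimension $d$. With $m$ evaluations and confidence $1-\delta$, the rate is
$$\min\Big\{1,\ R^*+U+\frac{(a+b)(d+\log(1/\delta))}{m}\Big\},$$
where $R^*$ is the best error in the class against the worst target with that coverage. The two ratios add rather than multiply, and no logarithmic factor is lost. One learner attains the rate for all targets at once, without knowing $a$, $b$ or $U$. A second learner has coefficient one on $R^*$ and optimal excess error whenever $d+\log(1/\delta)\ge\log m$. The matching lower bounds already hold for linear surrogates.

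## 1 Introduction

In offline MBO, a fixed table of evaluated designs is the only information about the objective to be maximized (Trabucco et al., 2022). Since search depends mainly on how a surrogate orders designs, Tan et al. (2025) proposed training it with ranking losses. Lyu et al. (2026) analyzed this approach through the probability $\mathcal E_\varepsilon(h)$ that a surrogate $h$ fails to rank a near-optimal design above a suboptimal one. Their main theorem reads
$$\mathcal E_\varepsilon(h)\le\widehat{\mathcal E}_{\rm tr}(h)+2\hat{\mathfrak R}(\mathcal F)+3\sqrt{\frac{\log(1/\delta)}{2m}}+\Delta_\varepsilon. \tag{1}$$
Here $\hat{\mathfrak R}(\mathcal F)$ is the Rademacher complexity of the pairwise loss class, and $\Delta_\varepsilon$ is the discrepancy between training and target pairs. The discrepancy can be close to one on easy problems, and no lower bound accompanies (1). The later work of Qian et al. (2026) takes a different direction, deriving optimization guarantees from accuracy along the search trajectory.

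Several neighboring theories bear on (1). Agarwal et al. (2005) and Clémençon et al. (2008) treat ranking without shift. Such bounds can be moved to a target through the transfer modulus of Hanneke and Kpotufe (2024), but on pairs this can cost the product of two density ratios. Worst-case reweighting of a ranking loss leads to partial AUC (Zhu et al., 2022). For one-way partial AUC, Narasimhan and Agarwal (2017) prove a square-root rate using the VC dimension of level sets. For the two-way version, Yang et al. (2022) and Jiang et al. (2025) prove fast rates for surrogate losses, up to logarithmic factors. The bound of Jiang et al. is already additive in the two coverage parameters, and it is the closest predecessor of our Theorem 1.

Omniprediction provides one predictor for all misclassification costs, with excess error $\tilde O(\sqrt{d/m})$ (Okoroafor et al., 2025; Gibbs and Tibshirani, 2025). In our reduction, that accuracy yields only $\tilde O((a+b)\sqrt{d/m})$. Finally, Mathiasen et al. (2026) recently obtained the optimal agnostic rate for a single classification problem without shift. We use their learner as a subroutine.

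We establish three main results.

- **The minimax rate.** A single deterministic surrogate achieves the rate in the abstract for every target and every coverage level (Theorem 2).
- **The excess error.** A single randomized surrogate achieves $R^*+U+O(\sqrt{R^*\tilde r}+\tilde r)$, where $\tilde r=(a+b)(d+\log(m/\delta))/m$ (Theorem 3).
- **Matching lower bounds.** No learner improves on the first rate, or on the excess over $R^*$ in the second when $d+\log(1/\delta)\ge\log m$ (Theorem 4).

We also give a direct replacement for (1) that holds uniformly over the class (Theorem 1). The optimal rates are attained by an aggregation method that we call **C**overage-**A**daptive **R**anking (**CAR**).

## 2 Preliminary

**Problem setting:** The objective $f:\mathcal X\to\mathbb R$ has maximum $f^*$. The dataset $S=\{(x_i,y_i)\}_{i=1}^m$ is drawn i.i.d. from a law $P$ with design marginal $P_X$, and $y_i$ equals $f(x_i)$ plus noise. The noise is arbitrary unless stated otherwise. Let $\mathcal X_\varepsilon=\{f\ge f^*-\varepsilon\}$. A *target* consists of a distribution $\rho_\varepsilon$ on $\mathcal X_\varepsilon$ and a distribution $\rho_{>\varepsilon}$ on its complement. For finite measures $\rho,\rho'$, write
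$$M(h;\rho,\rho')=(\rho\otimes\rho')\{(x,x'):h(x)\le h(x')\},\qquad \mathcal E_\varepsilon(h)=M(h;\rho_\varepsilon,\rho_{>\varepsilon}).$$

**Surrogate learning:** Let $\mathcal H$ be a class of real-valued functions, which need not contain $f$. The *level sets* of $h$ are the sets $\{h\ge t\}$ with $t\in[-\infty,\infty]$. Let $\mathcal A$ collect the level sets of all $h\in\mathcal H$, and let $d\ge1$ be its VC dimension.

The loss $\widehat{\mathcal E}_{\rm tr}(h)$ is the fraction of the pairs with $y_i>y_j$ for which $h(x_i)\le h(x_j)$, and is zero if there are no such pairs. Its population version is $\mathcal E_{\rm tr}(h)=\Pr(h(x)\le h(x')\mid y>y')$. The discrepancy in (1) is $\Delta_\varepsilon=\sup_{h\in\mathcal H}|\mathcal E_\varepsilon(h)-\mathcal E_{\rm tr}(h)|$.

The method of Lyu et al. splits the data at a score threshold $\tau$. We describe this split by the unnormalized measures
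$$\mu(B)=P(x\in B,\ y\ge\tau),\qquad \nu(B)=P(x\in B,\ y<\tau),$$
and put $\operatorname{err}(B)=(\mu(B^c),\nu(B))$.

**Conventions:** Hats on measures and risks denote empirical versions. Vectors are compared coordinatewise, and $\mathbf 1=(1,1)$. The letters $C,c$ denote positive universal constants, and $\delta\in(0,1/2]$. A *randomized surrogate* also takes a uniform seed, drawn independently for each design it scores. All definitions apply to it after multiplying each measure by the seed law. As in Mathiasen et al. (2026), data-dependent maps are assumed measurable and minimal classification risks are assumed attained.

## 3 Theoretical Results

We first introduce a coverage-dependent risk and prove a uniform bound for it. We then give the optimal upper bounds and the lower bounds. All proofs are in Appendix B.

### 3.1 Learnability under Coverage

**Definition 1.** For $a,b\ge1$, the *robust ranking error* is
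$$R_{a,b}(h)=\sup\{M(h;\rho,\rho'):\ \rho\le a\mu,\ \rho'\le b\nu,\ \rho(\mathcal X)\le1,\ \rho'(\mathcal X)\le1\},$$
and $R^*_{a,b}=\inf_{h\in\mathcal H}R_{a,b}(h)$. The *uncovered mass* and the *residual shift* of a target are
$$U_{a,b}=(\rho_\varepsilon-a\mu)_+(\mathcal X)+(\rho_{>\varepsilon}-b\nu)_+(\mathcal X),\qquad \Delta_{a,b}=\sup_{h\in\mathcal H}\big(\mathcal E_\varepsilon(h)-R_{a,b}(h)\big).$$

The quantity $R_{a,b}$ is a normalized two-way partial AUC loss. The measures $\rho_\varepsilon\wedge a\mu$ and $\rho_{>\varepsilon}\wedge b\nu$ are admissible in its definition, and their product has mass at least $1-U_{a,b}$. Hence every surrogate, in $\mathcal H$ or not, satisfies
$$\mathcal E_\varepsilon(h)\le R_{a,b}(h)+U_{a,b}. \tag{2}$$

Let $p=\mu(\mathcal X)\in(0,1)$. At $(a,b)=(1/p,1/(1-p))$, the robust error equals the risk on training pairs drawn across the threshold. There $\Delta_{a,b}$ is at most the discrepancy of Lyu et al. for those pairs. It is nonincreasing in $a$ and $b$, and never exceeds $U_{a,b}$.

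The next lemma explains why the two ratios add.

**Lemma 1.** *Let $h$ be evaluated under $(\mu,\nu)$ and $h'$ under a pair of finite measures $(\mu',\nu')$. Let $\kappa\ge1$ and $s\ge0$. Suppose that for every level set $A$ of $h$, some level set $B$ of $h'$ satisfies $\operatorname{err}'(B)\le\kappa\operatorname{err}(A)+s\mathbf 1$. Then, for all $a,b\ge1$,*
$$R'_{a,b}(h')\le\kappa^2R_{a,b}(h)+(a+b)s.$$

**Theorem 1.** *Fix $\eta\in(0,1]$ and let*
$$s=\frac{d\log(e+\eta^2m/d)+\log(1/\delta)}{\eta m}.$$
*With probability at least $1-\delta$, the following hold for all $h\in\mathcal H$, all $\tau$ and $\varepsilon$, all targets, and all $a,b\ge1$.*

*(i) $\mathcal E_\varepsilon(h)\le(1+\eta)\widehat R_{a,b}(h)+C(a+b)s+\Delta_{a,b}$.*

*(ii) If the law of $y$ has no atoms, then $\mathcal E_\varepsilon(h)\le(1+\eta)\widehat{\mathcal E}_{\rm tr}(h)+Cs+\Delta_\varepsilon$.*

*(iii) If the noise has conditional median zero, $\rho_\varepsilon\le aP_X$ and $\rho_{>\varepsilon}\le bP_X$, then $\mathcal E_\varepsilon(h)\le4ab\,\widehat{\mathcal E}_{\rm tr}(h)+C(a+b)s$.*

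**Remark 1.** With $\eta^2=\min\{1,(d+\log(1/\delta))/m\}$, part (ii) recovers the distribution-free form of (1). With $\eta=1$, it gives a fast rate. Moreover $d\le2\,\mathrm{VC}(\mathcal F)+1$, since $2k$ points shattered by level sets give $k$ shattered pairs. There is no converse: unimodal functions on the line have $d=2$, yet shatter the pairs $(-i,i)$, $i\ge1$. On particular distributions, the Rademacher term in (1) can still be smaller than its worst case.

**Remark 2.** Take designs $x_1,x_2$ with label 1 and $x_3,x_4$ with label 0, with data masses $t,\frac12-t,t,\frac12-t$. Let the target be the pair $(x_1,x_3)$, so that $a=b=1/t$. Let $\mathcal H$ contain a perfect ranking and the order $x_2\succ x_3\succ x_1\succ x_4$. The latter has training risk $4t^2$ and target error one. Thus (1) is at least $1-4t^2$ for every $m$, and the transfer modulus at source risk $1/m$ equals one whenever $m\le ab/4$. In contrast, part (iii) gives error $\tilde O((a+b)/m)$ for every surrogate with zero training loss.

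### 3.2 Optimal Rates for All Targets

From now on $\tau$ is fixed before seeing the data. Put
$$r_{a,b}=\frac{(a+b)(d+\log(1/\delta))}{m},\qquad \tilde r_{a,b}=\frac{(a+b)(d+\log(m/\delta))}{m}.$$
We use the following consequence of the theorem of Mathiasen et al. (2026).

**Lemma 2.** *There is a universal $C_0$ with the following property. Given $w\in[0,1]^2$ and $n$ samples, a learner that does not use $\delta$ returns a set $B$ such that, with probability at least $1-\delta$, for all $A\in\mathcal A$ and $\eta\in(0,1]$,*
$$\langle w,\operatorname{err}(B)\rangle\le(1+\eta)\langle w,\operatorname{err}(A)\rangle+C_0\frac{d+\log(1/\delta)}{\eta n}.$$

The lemma handles one trade-off between the two kinds of error. A ranking must handle all trade-offs with a single nested family of sets.

**Theorem 2.** *Given only $S,\mathcal H,\tau,\delta$, Algorithm 1 returns a deterministic surrogate $\hat h$ such that, with probability at least $1-\delta$,*
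$$R_{a,b}(\hat h)\le C\,(R^*_{a,b}+r_{a,b})\qquad\text{for all }a,b\ge1.$$
*On this event, every $\varepsilon$ and every target satisfy*
$$\mathcal E_\varepsilon(\hat h)\le\inf_{a,b\ge1}\big\{C\,(R^*_{a,b}+r_{a,b})+U_{a,b}\big\}.$$

**Theorem 3.** *Given only $S,\mathcal H,\tau$, Algorithm 2 returns a randomized surrogate $\tilde h$ such that, with probability at least $1-\delta$,*
$$R_{a,b}(\tilde h)\le R^*_{a,b}+C\Big(\sqrt{R^*_{a,b}\,\tilde r_{a,b}}+\tilde r_{a,b}\Big)\qquad\text{for all }a,b\ge1.$$
*On this event, the right-hand side plus $U_{a,b}$ bounds $\mathcal E_\varepsilon(\tilde h)$ for every target.*

**Remark 3.** The best member of $\mathcal H$ may change with $(a,b)$, so no rule that selects from $\mathcal H$ can satisfy either theorem. On the designs of Remark 2, consider the two orders
$$x_2\succ x_3\succ x_4\succ x_1,\qquad x_3\succ x_1\succ x_2\succ x_4.$$
Their robust errors are $(2t,1)$ at $(a,b)=(2,1/t)$ and $(1,2t)$ at $(a,b)=(1/t,2)$. Each therefore has error one at a coverage level where $R^*_{a,b}=2t$.

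Like the training loss in (1), $R^*_{a,b}$ includes label noise. When $\mathcal X_\varepsilon$ is identifiable, this leaves no error floor.

**Corollary 1.** *Suppose that $\mathcal X_\varepsilon\in\mathcal A$ and $\rho_\varepsilon,\rho_{>\varepsilon}\le aP_X$. Suppose also that, for some $q,\gamma\in(0,1)$, the probability $P(y\ge\tau\mid x)$ is at least $q+\gamma$ on $\mathcal X_\varepsilon$ and at most $q-\gamma$ elsewhere. Then, with probability at least $1-\delta$,*
$$\mathcal E_\varepsilon(\tilde h)\le\frac{Ca}{\gamma}\sqrt{\frac{d+\log(m/\delta)}{m}}.$$

### 3.3 Intrinsic Limits of Offline MBO

**Theorem 4.** *Let $d\ge4$, and let $\mathcal H$ be the linear functions on $\mathbb R^{d-1}$, whose level sets have VC dimension $d$. Let $\tau=1/2$, $a,b\ge2$, $\delta\le1/16$ and $L,u\in[0,1]$. Consider any learner, which may know all these parameters and may output any randomized surrogate.*

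*(i) There are a noiseless instance and a target with $R^*_{a,b}\le L$ and $U_{a,b}\le u$ on which, with probability at least $\delta$, its output $g$ satisfies*
$$\mathcal E_\varepsilon(g)\ge c\min\{1,\ L+u+r_{a,b}\}.$$

*(ii) There is a law $P$ with $R^*_{a,b}\le L$ on which, with probability at least $\delta$,*
$$R_{a,b}(g)\ge R^*_{a,b}+c\min\{1,\ \sqrt{L\,r_{a,b}}+r_{a,b}\}.$$

**Remark 4.** Theorems 2 and 4(i) determine the minimax value of $\mathcal E_\varepsilon$ up to a universal constant, jointly in $m,d,\delta,a,b,L,u$. In particular, uncovered mass is an obstacle for every method. Lyu et al. argued for a limitation of this kind from an upper bound. Theorems 3 and 4(ii) determine the minimax excess robust error when $d+\log(1/\delta)\ge\log m$, for example whenever $\delta\le1/m$.

## 4 Coverage-Adaptive Ranking (CAR)

**Motivation.** By Lemma 1, it suffices to build one chain of sets that approximately matches the error vector of every $A\in\mathcal A$. This goal does not involve $a$, $b$ or the target. Both versions of CAR train classifiers for many trade-offs and then make them nested. Appendix A gives the details.

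**Stacking.** Algorithm 1 trains a classifier for each pair of dyadic error budgets. It intersects the classifiers whose larger budget is for missed good designs, and takes unions of the others. Errors then accumulate only in the coordinate with the larger budget, where they form a geometric series. Failure probabilities are summable for a similar reason, so no logarithm appears. Building a score from stacked classifiers goes back to Clémençon and Vayatis (2010).

**Merging.** Algorithm 2 follows the plan of Gibbs and Tibshirani (2025), who merge cost-sensitive classifiers through an online game. We use the multiplicative update with several learning rates of Gaillard et al. (2014), so that the cost of merging is relative to each classifier's own error. The final step is the ROC convex hull construction of Provost and Fawcett (2001).

## 5 Discussion and Future Work

**The remaining logarithm.** The total error is settled in all regimes of Theorem 4. The excess error is not settled when $d+\log(1/\delta)\ll\log m$, because of the additive $\log m$ in Theorem 3. We also do not know whether that theorem needs a randomized surrogate.

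**Particular classes.** The lower bounds concern linear surrogates and worst-case data. Other classes of the same dimension, or benign data, may allow faster rates or extrapolation to uncovered designs.

**Computation and search.** Our results are statistical, and we make no claim of computational efficiency. Like (1), they control the ranking error and not the outcome of a particular search procedure.

## 6 Conclusion

In the worst case, the ranking error of offline MBO is determined by the best robust error in the class, the uncovered target mass, and the statistical term $(a+b)(d+\log(1/\delta))/m$. Each term is necessary. One surrogate attains their sum, up to a constant, for all targets simultaneously.

## References

- S. Agarwal, T. Graepel, R. Herbrich, S. Har-Peled, D. Roth. Generalization bounds for the area under the ROC curve. *JMLR*, 2005.
- S. Clémençon, G. Lugosi, N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 2008.
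- S. Clémençon, N. Vayatis. Overlaying classifiers: a practical approach to optimal scoring. *Constructive Approximation*, 2010.
- P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. *COLT*, 2014.
- I. Gibbs, R. J. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769, 2025.
- S. Hanneke, S. Kpotufe. Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189, 2024.
- S. Har-Peled, M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete & Computational Geometry*, 2011.
- Y. Jiang et al. Closing the approximation gap of partial AUC optimization: a tale of two formulations. arXiv:2512.01213, 2025.
- Y. Li, P. M. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *JCSS*, 2001.
- S.-H. Lyu, R.-X. Tan, K. Xue, Y.-X. He, Y. Huang, Q. Zhang, C. Qian. On the learnability of offline model-based optimization: a ranking perspective. arXiv:2603.04000, 2026.
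- M. E. Mathiasen, J. Qian, N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
- H. Narasimhan, S. Agarwal. Support vector algorithms for optimizing the partial area under the ROC curve. *Neural Computation*, 2017.
- P. Okoroafor, R. Kleinberg, M. P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.
- F. Provost, T. Fawcett. Robust classification for imprecise environments. *Machine Learning*, 2001.
- C. Qian, C.-G. Wang, R.-X. Tan, K. Xue. Rethinking learnability in offline data-driven optimization. arXiv:2609.01493, 2026.
- R.-X. Tan et al. Offline model-based optimization by learning to rank. *ICLR*, 2025.
- B. Trabucco, X. Geng, A. Kumar, S. Levine. Design-Bench: benchmarks for data-driven offline model-based optimization. *ICML*, 2022.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Z. Yang et al. Optimizing two-way partial AUC with an end-to-end framework. arXiv:2206.11655, 2022.
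- B. Zadrozny, J. Langford, N. Abe. Cost-sensitive learning by cost-proportionate example weighting. *ICDM*, 2003.
- D. Zhu, G. Li, B. Wang, X. Wu, T. Yang. When AUC meets DRO: optimizing partial AUC for deep learning with non-convex convergence guarantee. arXiv:2203.00176, 2022.

## Appendix A. Detailed Algorithmic Description

We assume $m\ge6$, since the upper bounds are otherwise trivial.

**Algorithm 1 (CAR by stacking).** Split $S$ into two parts of size $n=\lfloor m/2\rfloor$. Put $D=d+\log(11/\delta)$, $t_j=2^jD/n$ and $K=4+2C_0$. Let $J\ge0$ be the least index with $t_J\ge1$.

1. For $0\le j,k\le J$, let $l=\min(j,k)$. Apply Lemma 2 to the first part with $w=(t_l/t_j,\ t_l/t_k)$, obtaining $B_{jk}$.
2. Say that $(j,k)$ *passes* if $\widehat{\operatorname{err}}(B_{jk})\le2K(t_j,t_k)$ on the second part. If no pair passes, return the zero function.
3. Let $Z=B_{jk}$ for a passing pair that minimizes $\max(j,k)$.
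4. For each $j$, let $I_j=B_{jk}$ for the least $k\le j$ such that $(j,k)$ passes, or $I_j=\mathcal X$ if there is none.
5. For each $k$, let $O_k=B_{jk}$ for the least $j\le k$ such that $(j,k)$ passes, or $O_k=\emptyset$ if there is none.
6. Return
$$\hat h=\sum_{j=0}^J1_{Z\cap I_0\cap\dots\cap I_j}+\sum_{k=0}^J1_{Z\cup O_0\cup\dots\cup O_k}.$$

For the second algorithm, write $z=1\{y\ge\tau\}$. For $\beta:\mathcal X\to[0,1]$, put $\operatorname{err}(\beta)=(\int(1-\beta)\,d\mu,\ \int\beta\,d\nu)$. For $\lambda,v\in[0,1]$, define
$$\ell_\lambda(v,z)=\lambda z(1-v)+(1-\lambda)(1-z)v=\lambda z+(1-\lambda-z)v\in[0,1],$$
$$L_\lambda(\beta)=\mathbb E\,\ell_\lambda(\beta(x),z)=\langle(\lambda,1-\lambda),\operatorname{err}(\beta)\rangle.$$
Sets are identified with their indicators.

**Algorithm 2 (CAR by merging).** Split $S$ into three parts of size $n=\lfloor m/3\rfloor$. Put $\lambda_i=i/n$ for $0\le i\le n$, and $\Gamma=\{2^{-1},\dots,2^{-\lceil\log_2n\rceil}\}$.

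1. For each $i$, apply Lemma 2 to the first part with $w=(\lambda_i,1-\lambda_i)$, obtaining $B_i$.
2. Set $W_{i,\eta}=1$ for all $i$ and all $\eta\in\Gamma$. Before reading the $t$-th example $(x_t,z_t)$ of the second part, define
$$w_i=\sum_{\eta\in\Gamma}\eta W_{i,\eta},\quad V(x)=\sum_iw_i1_{B_i}(x),\quad \beta_{it}(x)=\min\Big\{1,\frac{(V(x)-\sum_{l>i}w_l)_+}{w_i}\Big\}.$$
Then let $g_{it}=\ell_{\lambda_i}(\beta_{it}(x_t),z_t)$ and $e_{it}=\ell_{\lambda_i}(1_{B_i}(x_t),z_t)$. Multiply each $W_{i,\eta}$ by $1+\eta(g_{it}-e_{it})$.
3. Let $\bar\beta_i=n^{-1}\sum_t\beta_{it}$, and compute $\hat\pi_i=\widehat{\operatorname{err}}(\bar\beta_i)$ on the third part.
4. The coordinatewise minimal points of $\operatorname{conv}\{\hat\pi_i\}$ form a polygonal path. List its vertices as $\hat\pi_{i_1},\dots,\hat\pi_{i_T}$, in strictly decreasing order of the first coordinate.
5. For a seed $(\xi_1,\xi_2)$ uniform on $[0,1)^2$, let $k(x,\xi_1)$ be the least $k$ with $\xi_1<\bar\beta_{i_k}(x)$, or $T+1$ if there is none. Return $\tilde h=\xi_2-k(x,\xi_1)$.

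## Appendix B. Proofs

### B.1 Proof of Lemma 1

**Step 1: An area formula.** For $u\ge0$, let $\phi(u)$ be the infimum of $\nu(A)$ over the level sets $A$ of $h$ with $\mu(A^c)\le u$. We claim that
$$R_{a,b}(h)=a\int_0^{1/a}\min\{1,b\phi(u)\}\,du. \tag{3}$$
Let $q(u)=\sup\{t\in[-\infty,\infty]:\mu(h<t)\le u\}$. The supremum is attained by left continuity, so $\phi(u)=\nu(h\ge q(u))$. On $(0,\mu(\mathcal X))$, the function $q$ is the quantile function of $h$ under $\mu$. For $u\ge\mu(\mathcal X)$ it equals $\infty$.

Put $G(t)=\min\{1,b\nu(h\ge t)\}$. Every admissible $\rho'$ has $\rho'(h\ge t)\le G(t)$. Equality holds for all $t$ when $\rho'$ is the highest-scoring part of $b\nu$ of mass $\min\{1,b\nu(\mathcal X)\}$, with a tie at the boundary split proportionally.

It remains to maximize $\int G(h)\,d\rho$. Since $G$ is nonnegative and nonincreasing, the maximum is attained by the lowest-scoring part of $a\mu$ of mass $\min\{1,a\mu(\mathcal X)\}$. As $G(\infty)=0$, its value is $a\int_0^{1/a}G(q(u))\,du$. This proves (3).

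**Step 2: Comparison.** We may assume $s<1/a$, since otherwise the bound is trivial. The hypothesis gives $\phi'(\kappa u+s)\le\kappa\phi(u)+s$, where $\phi'$ is the function of Step 1 for $h'$. By (3),
$$R'_{a,b}(h')\le as+a\int_s^{1/a}\Big(\kappa\min\Big\{1,b\phi\Big(\frac{v-s}{\kappa}\Big)\Big\}+bs\Big)dv\le as+\kappa^2R_{a,b}(h)+bs.\qquad\blacksquare$$

### B.2 Proof of Theorem 1

We use the theorem of Li et al. (2001), in the form given by Har-Peled and Sharir (2011). Consider a family of events of VC dimension at most $k$, and let $t\in(0,1/2]$ and $\zeta\in(0,1)$. If
$$m\ge C\,\frac{k\log(1/t)+\log(1/\delta)}{\zeta^2t},$$
then, with probability at least $1-\delta$, every event $E$ in the family satisfies $|\widehat P(E)-P(E)|\le\zeta\max\{P(E),t\}$.

**Step 1: Relative approximation.** Take the events $\{h(x)\in I,\ y\in I'\}$, where $h\in\mathcal H$ and each of $I,I'$ is a half-line, empty, or $\mathbb R$. By Sauer's lemma they have at most $4(N+1)(eN/d)^d$ traces on $N\ge d$ points. Their VC dimension is therefore at most $Cd$.

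Set $\zeta=\eta/8$ and $t=C_1s/\eta$, with $C_1$ a large constant. If $t\le1/2$, the sample size condition holds because $\log(1/t)\le\log(e+\eta^2m/d)$. If $t>1/2$, apply the cited theorem with $(1/2,\,2\zeta t)$ in place of $(t,\zeta)$. This bounds all deviations by $2\zeta t$, a bound that is trivial when $2\zeta t\ge1$. In both cases $|\widehat P(E)-P(E)|\le\zeta P(E)+Cs$. Therefore
$$P(E)\le\kappa\widehat P(E)+Cs,\qquad\kappa=(1-\eta/8)^{-1},\qquad\kappa^2\le1+\eta. \tag{4}$$

**Step 2: Part (i).** By (4), $\operatorname{err}(A)\le\kappa\,\widehat{\operatorname{err}}(A)+Cs\mathbf 1$ for all $A\in\mathcal A$ and all $\tau$. Lemma 1 gives
$$R_{a,b}(h)\le(1+\eta)\widehat R_{a,b}(h)+C(a+b)s. \tag{5}$$
Adding $\Delta_{a,b}$ proves (i).

**Step 3: Part (ii).** Let $F=\{((x,y),(x',y')):y>y',\ h(x)\le h(x')\}$. Every section of $F$, in either argument, belongs to the family of Step 1. Integrating (4) in each argument in turn gives
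$$(P\otimes P)(F)\le\kappa^2(\widehat P\otimes\widehat P)(F)+Cs.$$
Since $y$ has no atoms, $\mathcal E_{\rm tr}(h)=2(P\otimes P)(F)$. At most $m^2/2$ ordered pairs have $y_i>y_j$, so $2(\widehat P\otimes\widehat P)(F)\le\widehat{\mathcal E}_{\rm tr}(h)$. Adding $\Delta_\varepsilon$ proves (ii).

**Step 4: Part (iii).** Take $\tau=f^*-\varepsilon$. The median condition gives $P(y\ge\tau\mid x)\ge1/2$ on $\mathcal X_\varepsilon$ and $P(y<\tau\mid x)\ge1/2$ elsewhere. Hence $U_{2a,2b}=0$. Also
$$\widehat R_{2a,2b}(h)\le4ab\,(\widehat P\otimes\widehat P)(F)\le2ab\,\widehat{\mathcal E}_{\rm tr}(h).$$
Now apply (2) and (5) at $(2a,2b)$. $\blacksquare$

### B.3 Proof of Lemma 2

Theorem 1 of Mathiasen et al. (2026) states the following. For a binary class of VC dimension $d$ and any distribution, let $L^*$ be the least risk in the class. There is a learner, using neither $L^*$ nor $\delta$, whose classifier has risk at most
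$$L^*+2\cdot10^8\big(\sqrt{L^*\alpha}+\alpha\big),\qquad\alpha=\frac{d+\log(48/\delta)}{n},$$
with probability at least $1-\delta$.

We combine it with rejection sampling (Zadrozny et al., 2003). Keep each example $(x,z)$ with probability $w_1$ if $z=1$ and $w_2$ if $z=0$. Replace each rejected example by $(\star,0)$, where $\star$ is a new point lying in no member of $\mathcal A$. The VC dimension is unchanged.

Under the new distribution, each $A\in\mathcal A$ has risk $\langle w,\operatorname{err}(A)\rangle$. Any classifier whose positive set in $\mathcal X$ is $B$ has risk at least $\langle w,\operatorname{err}(B)\rangle$. The claim follows from $C\sqrt{L^*\alpha}\le\eta L^*+C^2\alpha/(4\eta)$. $\blacksquare$

### B.4 Proof of Theorem 2

Call $(j,k)$ *feasible* if some $A\in\mathcal A$ has $\operatorname{err}(A)\le(t_j,t_k)$. Call it *minimal* if it is coordinatewise minimal among feasible pairs. The minimal pairs are nonrandom and form an antichain. Hence, for each $l$, at most two of them have $\min(j,k)=l$.

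Put $\delta_l=e^{-nt_l}=e^{-2^lD}$. Since $K\ge4$, Chernoff's bounds give the following for a fixed event and $t\ge t_l$, each with failure probability at most $\delta_l$.

- (a) If its probability is at most $Kt$, its frequency in the second part is at most $2Kt$.
- (b) If its probability exceeds $4Kt$, its frequency in the second part exceeds $2Kt$.

We apply these conditionally on the sets $B_{jk}$.

**Step 1: Three good events.**

*(E1) Every minimal pair passes.* Let $(j,k)$ be minimal and $l=\min(j,k)$. A witness $A$ of feasibility has $\langle w,\operatorname{err}(A)\rangle\le2t_l$. Lemma 2, with $\eta=1$ and confidence parameter $\delta_l$, gives
$$\langle w,\operatorname{err}(B_{jk})\rangle\le4t_l+2C_0t_l=Kt_l.$$
Thus $\operatorname{err}(B_{jk})\le K(t_j,t_k)$, and (a) applies to both coordinates. The total failure probability is at most $\sum_l6\delta_l$.

*(E2) Every passing pair has $\operatorname{err}(B_{jk})\le4Kt_{\max(j,k)}\mathbf 1$.* There are $2l+1$ pairs with maximum $l$. By (b), the total failure probability is at most $\sum_l2(2l+1)\delta_l$.

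*(E3) If $(j,k)$ is minimal and $k\le j$, every passing $(j,k')$ with $k'\le k$ has $\nu(B_{jk'})\le4Kt_k$. If $(j,k)$ is minimal and $j<k$, every passing $(j',k)$ with $j'\le j$ has $\mu(B_{j'k}^c)\le4Kt_j$.* A minimal pair with minimum $l$ requires $l+1$ applications of (b), with $t=t_l$. The total failure probability is at most $\sum_l2(l+1)\delta_l$.

Since $D>4$, these probabilities sum to at most
$$\sum_{l\ge0}(6l+10)e^{-2^lD}\le11e^{-D}\le\delta.$$
Assume (E1)–(E3) from now on.

**Step 2: Matching a minimal pair.** The sets in the definition of $\hat h$ form a chain, so each is a level set of $\hat h$. Let $(j,k)$ be minimal with $k\le j$, and put $B=Z\cap I_0\cap\dots\cap I_j$.

By (E1), the pair defining $Z$ has maximum at most $j$. Hence (E2) gives
$$\mu(B^c)\le4Kt_j+\sum_{i\le j}4Kt_i\le12Kt_j.$$
Again by (E1), $I_j=B_{jk'}$ for a passing pair with $k'\le k$. Hence (E3) gives $\nu(B)\le\nu(I_j)\le4Kt_k$.

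If $j<k$, take $B=Z\cup O_0\cup\dots\cup O_k$. The same argument gives $\nu(B)\le12Kt_k$ and $\mu(B^c)\le\mu(O_k^c)\le4Kt_j$. In both cases $\operatorname{err}(B)\le12K(t_j,t_k)$.

**Step 3: Matching every level set.** For $A\in\mathcal A$, take the least $j,k$ with $\operatorname{err}(A)\le(t_j,t_k)$. Then $(t_j,t_k)\le2\operatorname{err}(A)+t_0\mathbf 1$, and some minimal pair lies below $(j,k)$. By Step 2, $\hat h$ has a level set $B$ with
$$\operatorname{err}(B)\le24K\operatorname{err}(A)+12Kt_0\mathbf 1.$$
Apply Lemma 1 to each $h\in\mathcal H$ and take the infimum over $h$. The bound on $\mathcal E_\varepsilon$ follows from (2). $\blacksquare$

### B.5 Proof of Theorem 3

Put $s=(d+\log(m/\delta))/m$ and $N=(n+1)|\Gamma|\le m^2$. By Lemma 2 and a union bound, with probability at least $1-\delta/3$,
$$L_{\lambda_i}(B_i)\le(1+\eta)L_{\lambda_i}(A)+Cs/\eta\qquad\text{for all }i,\ A\in\mathcal A,\ \eta\in\Gamma. \tag{6}$$

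**Step 1: Nesting does not increase the weighted loss.** Fix $t$ and $x$. The numbers $w_i\beta_{it}(x)$ distribute the amount $V(x)$ among the capacities $w_i$, starting from the largest index. Thus $\beta_{it}(x)$ is nondecreasing in $i$. Since $\lambda_i$ increases with $i$, we also have
$$\sum_iw_i\beta_{it}(x)=\sum_iw_i1_{B_i}(x),\qquad\sum_iw_i\lambda_i\beta_{it}(x)\ge\sum_iw_i\lambda_i1_{B_i}(x).$$
The identity $\ell_\lambda(v,z)=\lambda z+(1-\lambda-z)v$ now gives $\sum_iw_i(g_{it}-e_{it})\le0$.

The left side is the change in $\sum_{i,\eta}W_{i,\eta}$ during round $t$. All weights stay positive, so each final weight is at most $N$. Using $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, and $(g-e)^2\le g+e$ for $g,e\in[0,1]$, we obtain
$$(1-\eta)\sum_tg_{it}\le(1+\eta)\sum_te_{it}+\frac{\log N}{\eta}. \tag{7}$$

**Step 2: Population losses.** For a random variable $Y\in[0,1]$ and $\eta\in(0,1]$, convexity gives
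$$\mathbb Ee^{-\eta Y}\le e^{-\eta(1-\eta)\mathbb EY},\qquad\mathbb Ee^{\eta Y}\le e^{\eta(1+\eta)\mathbb EY}. \tag{8}$$
Given the past, $g_{it}$ has mean $L_{\lambda_i}(\beta_{it})$ and $e_{it}$ has mean $L_{\lambda_i}(B_i)$. Iterate (8) conditionally and apply Markov's inequality. With probability at least $1-\delta/3$, for all $i$ and $\eta\in\Gamma$,
$$(1-\eta)nL_{\lambda_i}(\bar\beta_i)\le\sum_tg_{it}+\frac{\log(6N/\delta)}{\eta},\qquad\sum_te_{it}\le(1+\eta)nL_{\lambda_i}(B_i)+\frac{\log(6N/\delta)}{\eta}.$$
Together with (6), (7) and $\eta\le1/2$, this gives
$$L_{\lambda_i}(\bar\beta_i)\le(1+C\eta)L_{\lambda_i}(A)+Cs/\eta. \tag{9}$$

Write $\pi_i=\operatorname{err}(\bar\beta_i)$. Applying (8) to the third part shows that, with probability at least $1-\delta/3$, for all $i$ and $\eta\in\Gamma$,
$$\hat\pi_i\le(1+C\eta)\pi_i+(Cs/\eta)\mathbf 1,\qquad\pi_i\le(1+C\eta)\hat\pi_i+(Cs/\eta)\mathbf 1. \tag{10}$$

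**Step 3: From costs to error vectors.** Fix $A\in\mathcal A$ and $\eta\in\Gamma$. Costs are 1-Lipschitz in $\lambda$, and the grid spacing is $1/n\le Cs$. Hence (9) and (10) show that, for large enough $C$, the point $Q=(1+C\eta)\operatorname{err}(A)+(Cs/\eta)\mathbf 1$ satisfies
$$\min_i\langle(\lambda,1-\lambda),\hat\pi_i\rangle\le\langle(\lambda,1-\lambda),Q\rangle\qquad\text{for all }\lambda\in[0,1].$$
It follows that $Q$ lies in the closed convex set $\operatorname{conv}\{\hat\pi_i\}+\mathbb R_+^2$. Otherwise a strictly separating functional, which must have nonnegative coefficients, would contradict the display.

So $Q$ lies above a point of the path in Algorithm 2. Write this point as $(1-\theta)\hat\pi_{i_k}+\theta\hat\pi_{i_{k+1}}$ with $\theta\in[0,1]$, omitting the second term if $T=1$.

**Step 4: Realizing the point by a level set.** The functions $\bar\beta_i$ are nondecreasing in $i$, so the first coordinate of $\hat\pi_i$ is nonincreasing in $i$. Hence $i_1<\dots<i_T$, and
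$$\{k(x,\xi_1)\le k\}=\{\xi_1<\bar\beta_{i_k}(x)\}.$$
The level set $B=\{\tilde h\ge-k-\theta\}$ consists of this set together with the points where $k(x,\xi_1)=k+1$ and $\xi_2\ge1-\theta$. Therefore $\operatorname{err}(B)=(1-\theta)\pi_{i_k}+\theta\pi_{i_{k+1}}$. By (10),
$$\operatorname{err}(B)\le(1+C\eta)\operatorname{err}(A)+(Cs/\eta)\mathbf 1. \tag{11}$$

Lemma 1 now gives, for all $a,b\ge1$ and $\eta\in\Gamma$,
$$R_{a,b}(\tilde h)\le(1+C\eta)R^*_{a,b}+C\tilde r_{a,b}/\eta.$$
The number $\min\{1/2,\sqrt{\tilde r_{a,b}/R^*_{a,b}}\}$, read as $1/2$ if $R^*_{a,b}=0$, lies in $[1/n,1/2]$. Choosing $\eta\in\Gamma$ within a factor of two of it proves the bound on $R_{a,b}$. The bound on $\mathcal E_\varepsilon$ follows from (2). $\blacksquare$

### B.6 Proof of Corollary 1

Keep $s$ from B.5. We may assume $s\le1/4$. Apply (11) with $A=\mathcal X_\varepsilon$ and $\eta\in\Gamma$ within a factor of two of $\sqrt s$. This gives a level set $B$ of $\tilde h$ with
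$$C\sqrt s\ge L_{1-q}(B)-L_{1-q}(\mathcal X_\varepsilon)=\mathbb E\big[\,|P(y\ge\tau\mid x)-q|\,1_{B\triangle\mathcal X_\varepsilon}\big]\ge\gamma P_X(B\triangle\mathcal X_\varepsilon).$$
A pair with $x\in B$ and $x'\notin B$ is ranked correctly. Hence
$$\mathcal E_\varepsilon(\tilde h)\le\rho_\varepsilon(B^c)+\rho_{>\varepsilon}(B)\le aP_X(B\triangle\mathcal X_\varepsilon)\le Ca\sqrt s/\gamma.\qquad\blacksquare$$

### B.7 Proof of Theorem 4

Exchanging the two labels and negating the surrogate exchanges $a$ and $b$. We may therefore assume $a\ge b$. Write $r=r_{a,b}$.

**Step 1: The instances for part (i).** Fix $k\ge1$ and $w\in[0,1]$. Use the designs $(t,t^2,\dots,t^{d-1})$ with $t\in\{0,\dots,k+2m\}$, and identify each with its parameter $t$. Choose a uniformly random $k$-subset $G$ of the nonzero designs. Call its members *hidden*, and call the other $2m$ nonzero designs *bad*.

Let $f$ be the indicator of $G\cup\{0\}$, with $y=f(x)$ and $\varepsilon=1/2$. Set
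$$\rho_\varepsilon=(1-w)\,\mathrm{Unif}\{0\}+w\,\mathrm{Unif}(G),\qquad\rho_{>\varepsilon}=\mathrm{Unif}(\text{bad}),\qquad P_X=\tfrac1a\rho_\varepsilon+(1-\tfrac1a)\rho_{>\varepsilon}.$$
Then $a\mu=\rho_\varepsilon$ and $b\nu\ge\rho_{>\varepsilon}$, so $U_{a,b}=0$.

The linear surrogate $-t$ shows that $R^*_{a,b}\le w$. If $2k+1\le d-1$, the polynomial $-t\prod_{i\in G}(t-i)^2$ is also a linear surrogate. It vanishes on $G\cup\{0\}$ and is negative on the bad designs, so in that case $R^*_{a,b}=0$.

**Step 2: Unseen designs cannot be ranked.** Let $E$ be the event that at least half of the hidden designs are absent from $S$. At least half of the bad designs are always absent. All sets $G$ consistent with $S$ have the same likelihood. Given $S$, the unseen hidden designs therefore form a uniformly random subset, of known size, of the unseen nonzero designs.

On $E$, let $Y$ be the probability that $g(x)\le g(x')$ for a uniform unseen hidden design $x$ and a uniform unseen bad design $x'$. By exchangeability, $\mathbb E[Y\mid S]\ge1/2$. Since $Y\le1$, this gives $\Pr(Y\ge1/4\mid S)\ge1/3$. Also $\mathcal E_\varepsilon(g)\ge wY/4$ on $E$.

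Consequently, if $\Pr(E)\ge3\delta$, then some fixed $G$ gives $\mathcal E_\varepsilon(g)\ge w/16$ with probability at least $\delta$.

**Step 3: Four choices of parameters.**

- Take $k=2m$ and $w=L$. Then $E$ is certain and $R^*_{a,b}\le L$.
- Take $k=\lfloor d/2\rfloor-1\ge d/5$ and $w=\min\{1,ak/(4m)\}$. The expected number of hidden draws is at most $k/4$, so $\Pr(E)\ge1/2$. Here $R^*_{a,b}=0$.
- Take $k=1$ and $w=\min\{1,a\log(1/(3\delta))/(2m)\}$. Since $w/a\le1/2$, we have $\Pr(E)=(1-w/a)^m\ge e^{-2mw/a}\ge3\delta$. Here $R^*_{a,b}=0$.
- Take $k=1$ and $w=u$, and move the data mass of the hidden design to design $0$, keeping the target. Step 2 is unchanged, $E$ is certain, $R^*_{a,b}=0$ and $U_{a,b}=u$.

The largest of these four values of $w$ is at least $c\min\{1,L+u+r\}$. This proves (i).

**Step 4: The instances for part (ii).** If $L\le r$, use (i) with both budgets equal to zero, together with (2). So assume $L>r$.

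Fix $1\le k\le d-2$, $\gamma\in(0,1/2]$ and $\sigma\in\{\pm1\}^k$. For $i\le k$ and $\omega\in\{\pm1\}$, let *block* $(i,\omega)$ be the segment $\{\omega e_i+te_{k+1}:0\le t\le1\}$, where the $e_i$ are standard basis vectors. Call the block *high* if $\omega=\sigma_i$ and *low* otherwise.

Define a law $P_\sigma$ with binary labels as follows, spreading mass uniformly within each block.

- The measure $a\mu$ gives mass $L(1+\gamma)/(2k)$ to each high block, $L(1-\gamma)/(2k)$ to each low block, and $1-L$ to the point $3e_{k+1}$.
- The measure $b\nu$ gives mass $1/(2k)$ to each block. The remaining data mass $1-1/a-1/b$ is assigned to $\nu$ at $-3e_{k+1}$.

Let $p(I,I')$ be the probability that $g(x)\le g(x')$ for independent uniform points of blocks $I$ and $I'$. Then $p(I,I')+p(I',I)\ge1$. Put
$$Y_{il}(\sigma)=p\big((i,\sigma_i),(l,-\sigma_l)\big),\qquad Y(\sigma)=k^{-2}\sum_{i,l}Y_{il}(\sigma).$$
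Take $\rho=a\mu$, and let $\rho'$ be the restriction of $b\nu$ to the blocks. Summing over high–high, low–low and mixed pairs of blocks gives
$$R_{a,b}(g)\ge\frac L4\Big(\frac{1+\gamma}2+\frac{1-\gamma}2+(1-\gamma)+2\gamma Y(\sigma)\Big)=\frac{L(2-\gamma)}4+\frac{L\gamma}2Y(\sigma).$$

The linear surrogate $\sum_{i\le k}\sigma_ix_i+x_{k+1}$ ranks $3e_{k+1}$ first, then the high blocks, then the low blocks, and $-3e_{k+1}$ last. Ties between block points have probability zero. Its worst admissible pair is $(\rho,\rho')$, so its robust error is $L(2-\gamma)/4$. Therefore $R^*_{a,b}\le L$ and
$$R_{a,b}(g)-R^*_{a,b}\ge L\gamma\,Y(\sigma)/2. \tag{12}$$

**Step 5: Testing.** We use a variant of Assouad's argument and a two-point bound (see Tsybakov, 2009). Each flipped coordinate of $\sigma$ contributes
$$m\,\frac{L\gamma}{ka}\log\frac{1+\gamma}{1-\gamma}\le\frac{3mL\gamma^2}{ka}$$
to the Kullback–Leibler divergence between the laws of $S$.

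First take $k=d-2$ and $\gamma^2=ka/(12mL)\le1/12$. Given $(\sigma,i,l)$, obtain $\sigma'$ by flipping the coordinates in the set $\{i,l\}$. Then $Y_{il}(\sigma)+Y_{li}(\sigma')\ge1$ for every $g$. The divergence is at most $1/2$, so Pinsker's inequality bounds the total variation distance by $1/2$. Thus
$$\mathbb E_\sigma Y_{il}(\sigma)+\mathbb E_{\sigma'}Y_{li}(\sigma')\ge1/2.$$
The map $(\sigma,i,l)\mapsto(\sigma',l,i)$ is an involution, so averaging yields a $\sigma$ with $\mathbb E_\sigma Y(\sigma)\ge1/4$. For this $\sigma$, we have $Y(\sigma)\ge1/8$ with probability at least $1/7\ge\delta$. On that event, (12) gives an excess of at least $c\sqrt{Lad/m}$.

Next take $k=1$ and $\gamma^2=a\log(1/(4\delta))/(4mL)\le1/4$. The divergence $\mathrm{KL}$ is at most $\log(1/(4\delta))$, and $Y(+1)+Y(-1)\ge1$. The Bretagnolle–Huber inequality states that $\Pr_{+}(F)+\Pr_{-}(F^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $F$. Applying it to $F=\{Y(+1)\ge1/2\}$ shows that, for some $\sigma$, we have $Y(\sigma)\ge1/2$ with probability at least $\delta$. On that event, (12) gives an excess of at least $c\sqrt{La\log(1/\delta)/m}$.

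The larger of the two excesses is at least $c\sqrt{Lr}$. Since $r<\sqrt{Lr}$, this proves (ii). $\blacksquare$
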